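\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{A criterion for accurate singular values of polynomial collocation matrices with arbitrary complex nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collocation matrices of an arbitrary polynomial basis at arbitrary complex nodes are considered. The data are the differences among the nodes and between the nodes and a fixed finite set of reference points. For the best choice of these points, the worst-case relative sensitivity of the singular values is shown to equal the smallest ordinary condition number of a row-scaled collocation matrix of the basis, up to factors polynomial in the dimensions and the number of reference points. An algorithm, which uses precomputed constants depending only on the basis, attains this accuracy in the standard model of floating point arithmetic. That smallest condition number is shown to be polynomial in the degree $n$ for the Said--Ball, Bernstein and Wang--Ball bases. Hence, after a precomputation, each singular value of their square collocation matrices can be obtained with high relative accuracy in $O(n^3\log^2n)$ operations, without total positivity. For the totally positive Delgado--Pe\~na basis of even degree the same quantity is exponentially large.
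\end{abstract}

\section{Introduction}

Collocation matrices of polynomial bases are usually very ill conditioned, but in many cases even their smallest singular values can be computed with a small relative error. The survey \cite{DDHK} describes two ways of achieving this.

The first uses total positivity. Koev's algorithms \cite{K05,K07} solve the main problems of linear algebra for a totally nonnegative matrix once its bidiagonal decomposition is known accurately. Marco and Mart\'inez obtained this decomposition for the Bernstein basis \cite{MM07} and for the Said--Ball basis \cite{MM10}, with nodes $t_i\in(0,1)$. Their formulas involve the nodes only through the quantities $t_i-t_j$, $t_i$ and $1-t_i$. Later work treats general polynomial bases by means of Schur functions \cite{DMR}, and matrices of arbitrary rank \cite{DKM,HX}. The factorizations of \cite{DKM} remain valid identities at complex nodes, but the accuracy of the subsequent computations depends on the factors being nonnegative.

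The second way uses orthogonality. Demmel \cite{D99}, for the power basis, and Demmel and Koev \cite{DK}, for orthonormal polynomials, write the collocation matrix as a scaled Cauchy matrix times a unitary matrix. Gaussian elimination with complete pivoting on the Cauchy factor then gives the singular values \cite{DGE} and the solutions of linear systems and least squares problems \cite{CCDM,DM}. Here the nodes are unrestricted, but the basis is special. Moreover, the error bounds contain the condition numbers of the triangular factors, which are small in practice but for which the general bounds are exponential.

The question addressed here is which property of a basis makes high relative accuracy possible for all nodes. Let $\U=\{u_0,\dots,u_n\}$ be a basis of the space $\Pi_n$ of complex polynomials of degree at most $n$, and let $u(t)$ be the row vector $(u_0(t),\dots,u_n(t))$. Let $\Lambda$ be the least constant such that
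\[
\|c\|_2\le\Lambda\,\sup_{t\in\C}\frac{|u(t)c|}{\|u(t)\|_2}\qquad\text{for all }c\in\C^{n+1}.
\]
This is a variant of the classical condition number of a basis on an interval \cite{G}. Up to polynomial factors, it is the smallest condition number of a row-scaled collocation matrix of $\U$ at complex nodes.

As data we take the differences $x_i-x_j$ of the $m$ nodes and the differences $x_i-y$, where $y$ runs over a fixed finite set $Y$ of \emph{anchors}. In \cite{MM10} the anchors are $0$ and $1$. Let $K_m(\U,Y)$ be the worst relative condition number of the singular values with respect to these data, over all complex nodes. The main result is that, for every basis and $m\ge n\ge2$,
\begin{align}
K_m(\U,Y)&\le 14\,m^{1/2}(n+1)^{5/2}\Lambda &&\text{for some $Y$ with $n+1$ points},\label{up}\\
K_m(\U,Y)&\ge \frac{\Lambda}{72\,n^2(2n+|Y|)}-1 &&\text{for every finite $Y$}.\label{low}
\end{align}
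Thus, up to these factors, the differences determine the singular values of \emph{all} collocation matrices of a basis accurately if and only if \emph{one} row-scaled collocation matrix is well conditioned. The upper bound is attained, again up to a polynomial factor, by an algorithm that runs in working precision with precomputed constants. Its error bound contains no unestimated condition number of a triangular factor.

We prove that $\Lambda\le2(n+1)$ for the Said--Ball basis. Polynomial bounds also hold for the Bernstein basis and for the Wang--Ball basis, which is not totally positive for $n\ge4$. To our knowledge, no algorithm with guaranteed high relative accuracy at arbitrary nodes was available for the singular values in any of these three cases. In contrast, $\Lambda$ is exponentially large for the totally positive basis of Delgado and Pe\~na \cite{DP03} of even degree.

Several ingredients come from earlier work. The factorization through one well conditioned collocation matrix is the idea of \cite{D99,DK}, and \eqref{low} may be read as a converse to it. The exchange procedure of Section 2 goes back to Knuth \cite{KN}; see \cite{MP} for its use in representing subspaces, and \cite{BDSV} for the extraction of interpolation nodes from a grid. The application of univalent functions to inverse branches, used in the proof of \eqref{low}, follows Smale \cite{SM}.

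Section 2 collects some facts on interpolation matrices and projectors. The bounds \eqref{up} and \eqref{low} are proved in Section 3. Section 4 presents the basic algorithm, which is applied in Section 5 to singular values, linear systems and least squares problems. The particular bases are studied in Section 6.

\section{Basic results on interpolation matrices and projectors}

Throughout, $n\ge2$, $N=n+1$, and $\|\cdot\|$ is the Euclidean or spectral norm. The norm of a polynomial $f(t)=u(t)c$ is $\|f\|=\|c\|$. Since $1\in\Pi_n$, the vector $u(t)$ never vanishes. For $\Gamma\subseteq\C$ we put
\[
|f|_\Gamma=\sup_{t\in\Gamma}\frac{|f(t)|}{\|u(t)\|},\qquad
\Lambda(\U,\Gamma)=\sup_{f\ne0}\frac{\|f\|}{|f|_\Gamma},
\]
so that $\Lambda=\Lambda(\U,\C)\le\Lambda(\U,\Gamma)$.

Given nodes $x\in\C^m$, not necessarily distinct, and nonzero weights $w_1,\dots,w_m$, the \emph{weighted collocation matrix} $A(x,w)$ is the $m\times N$ matrix with rows $w_iu(x_i)$. We write $A(x)$ when all the weights are $1$. The singular values are $\sigma_1\ge\dots\ge\sigma_N$, with $\sigma_k=0$ when $k$ exceeds the rank.

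We use the standard model of complex floating point arithmetic \cite{HIG}. Each operation has relative error at most $\eps$, and there is no overflow or underflow. Nodes, weights and anchors are regarded as exact. The notation $a\lesssim b$ means $a\le q(m,N)\,b$, where the polynomial $q$ is independent of the basis and of all data. We assume that $N\eps$ is small enough for the relative errors written as $O(N\eps)$ to be at most $1/4$.

Consider a family of points $z_p$ with weights $\omega_p\ne0$, $p\in\I$, which contains at least $N$ distinct points. For $S\subseteq\I$ with $|S|=N$ let
\[
\vol(S)=\prod_{s\in S}|\omega_s|\prod_{\{r,s\}\subseteq S,\ r\neq s}|z_s-z_r|.
\]
Up to a constant depending on the basis, this is the modulus of the determinant with rows $\omega_su(z_s)$, $s\in S$. If $\vol(S)>0$, we define the matrix $Z=Z^S$ by
\begin{equation}\label{Z}
Z_{ps}=\frac{\omega_p}{\omega_s}\prod_{r\in S\setminus\{s\}}\frac{z_p-z_r}{z_s-z_r},\qquad p\in\I,\ s\in S.
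\end{equation}
The rows indexed by $S$ form an identity matrix, and Lagrange interpolation gives
\begin{equation}\label{lag}
\omega_pu(z_p)=\sum_{s\in S}Z_{ps}\,\omega_su(z_s).
\end{equation}
For $p\notin S$, replacing $s$ by $p$ in $S$ multiplies the volume by $|Z_{ps}|$. In particular, all entries of $Z^S$ have modulus at most $1$ when $S$ has maximal volume.

\head{Lemma 2.1.} {\it If $\I$ is finite, then in $O(|\I|N^2\log N)$ operations one can find a set $S$ with $|Z^S_{ps}|\le3$ for all $p,s$, and compute every entry of $Z^S$ with relative error $O(N\eps)$.}

\head{Proof.} For a given $S$, first form the products $\prod_{r\in S}(z_p-z_r)$ and $\prod_{r\in S\setminus\{s\}}(z_s-z_r)$. Each entry of \eqref{Z} then costs $O(1)$ operations; if $z_p=z_s$ for some $s\in S$, row $p$ has the single nonzero entry $\omega_p/\omega_s$. Only exact data are subtracted, so $Z^S$ is obtained with entrywise relative error $O(N\eps)$ in $O(|\I|N)$ operations.

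Choose $s_1,\dots,s_N$ successively, letting $s_k$ maximize over $p$ the computed modulus of $H_{pk}=\omega_p\prod_{j<k}(z_p-z_{s_j})$. Then $|H_{pk}|\le2|H_{s_kk}|$ for all $p$. The maximal minors of $H$ have moduli $\vol(S)$, and the set $S_0=\{s_1,\dots,s_N\}$ has volume $\prod_k|H_{s_kk}|>0$. By Hadamard's inequality, every volume is at most $(2\sqrt N)^N\vol(S_0)$.

Start from $S_0$. While some computed entry $Z_{ps}$ has modulus greater than $2$, replace $s$ by $p$ and recompute $Z$ from \eqref{Z}. Each exchange multiplies the volume by more than $3/2$, so there are $O(N\log N)$ exchanges. At the end all exact entries have modulus at most $3$. $\Box$

\medskip
For an $m\times N$ matrix $A$ and $\tau>0$, let $P_\tau(A)$ be the orthogonal projector onto the column space of $\binom{A}{\tau I}$. With $R=(A^*A+\tau^2I)^{-1}$, it is
\begin{equation}\label{P}
P_\tau(A)=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}
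=\begin{pmatrix}ARA^*&\tau AR\\ \tau RA^*&\tau^2R\end{pmatrix}.
\end{equation}
The eigenvalues of $P_{22}$, in increasing order, are
\begin{equation}\label{lam}
\lambda_k(\tau)=\frac{\tau^2}{\sigma_k^2+\tau^2},\qquad k=1,\dots,N.
\end{equation}
A small absolute error in $P_\tau(A)$ therefore causes a small relative error in the singular values comparable to $\tau$. The following standard estimate controls that absolute error.

\head{Lemma 2.2.} {\it Suppose that $\|Wc\|\ge\|c\|$ for all $c$, and that $\widetilde W=(I+F)W+E$ with $\|F\|+\|E\|<1$. Then $\widetilde W$ has full column rank, and the orthogonal projectors onto the column spaces of $W$ and $\widetilde W$ satisfy $\|P-\widetilde P\|\le\|F\|+\|E\|$.}

\head{Proof.} We have $\|\widetilde Wc\|\ge(1-\|F\|-\|E\|)\|Wc\|$. For orthogonal projectors of equal rank, $\|P-\widetilde P\|=\|(I-\widetilde P)P\|$ (see \cite{SS}). Finally, $(I-\widetilde P)P=-(I-\widetilde P)(FP+EW^+)$, and the pseudoinverse $W^+$ has norm at most $1$. $\Box$

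\section{Sensitivity of the singular values}

Let $Y\subset\C$ be finite and $0<\eta<1$. We say that $\tilde x\in\C^m$ is \emph{$\eta$-close} to $x\in\C^m$ if
\[
|(\tilde x_i-\tilde x_j)-(x_i-x_j)|\le\eta|x_i-x_j|,\qquad |\tilde x_i-x_i|\le\eta|x_i-y|
\]
for all $i,j$ and all $y\in Y$. That is, every difference changes by a relative amount at most $\eta$. Coincidences among the nodes are preserved, and hence so is the rank. The condition number of the Introduction is
\[
K_m(\U,Y)=\limsup_{\eta\to0}\frac1\eta\,\sup\left|\log\frac{\sigma_k(A(\tilde x))}{\sigma_k(A(x))}\right|,
\]
where the supremum is over all $x\in\C^m$, all $\tilde x$ that are $\eta$-close to $x$, and all $k\le\operatorname{rank}A(x)$.

An \emph{anchor matrix} is a nonsingular $N\times N$ weighted collocation matrix $B=A(y,v)$ with $\|B\|\le1$. We always write $\beta=\|B^{-1}\|$. Clearly $\beta\ge1$, and the condition number $\kappa_2(B)$ is at most $\beta$.

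\head{Proposition 3.1.} {\it There is an anchor matrix with $\beta\le2N\Lambda$. Conversely, every weighted collocation matrix $A$ of rank $N$ satisfies $\kappa_2(A)\ge\Lambda/\sqrt N$.}

\head{Proof.} Take all points $t\in\C$, with weights $\omega_t=1/(\sqrt N\|u(t)\|)$. The rows $\omega_tu(t)$ have norm $N^{-1/2}$, so the volumes are bounded. Choose $S$ whose volume is at least half the supremum. Then $|Z_{ts}|\le2$, and the matrix $B$ with rows $\omega_su(s)$, $s\in S$, is nonsingular with $\|B\|\le1$. For $f=uc$, formula \eqref{lag} gives
\begin{equation}\label{fek}
\frac{|f(t)|}{\|u(t)\|}=\sqrt N\,\Big|\sum_{s\in S}Z_{ts}(Bc)_s\Big|\le2N\|Bc\|.
\end{equation}
Hence $\|c\|\le2N\Lambda\|Bc\|$. For the converse, using the Frobenius norm,
\[
\sigma_N(A)\|c\|\le\|Ac\|\le\|A\|_F\,|f|_\C\le\sqrt N\sigma_1(A)\,|f|_\C.\qquad\Box
\]

Fix an anchor matrix $B=A(y,v)$, a matrix $A=A(x,w)$ and $\tau>0$. We apply Section 2 to the combined family
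\begin{equation}\label{fam}
z=(x,y),\qquad\omega=(w,\tau v),
\end{equation}
whose weighted collocation matrix is $\binom{A}{\tau B}$. By \eqref{lag}, for every $S$ of positive volume this matrix is $Z^S$ times a nonsingular matrix. Let $T=\diag(I_m,B^{-1})$. It follows that
\begin{equation}\label{key}
P_\tau(A)\text{ is the orthogonal projector onto the column space of }TZ^S.
\end{equation}
Moreover, since $\|B\|\le1$ and $Z^S$ contains an identity matrix,
\begin{equation}\label{TZ}
\|T\|=\beta,\qquad\|TZ^Sc\|\ge\|c\|\quad\text{for all }c.
\end{equation}
We are free to choose a different $S$ for each $\tau$. This freedom replaces the single pivot order of Gaussian elimination.

\head{Theorem 3.2.} {\it Let $Y$ be the set of nodes of an anchor matrix. Suppose that $\tilde x$ is $\eta$-close to $x$, that $|\tilde w_i-w_i|\le\eta|w_i|$ for all $i$, and that $\rho=3m^{1/2}N^{3/2}\beta\eta\le1/4$. Then $A=A(x,w)$ and $\widetilde A=A(\tilde x,\tilde w)$ satisfy
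\[
\|P_\tau(A)-P_\tau(\widetilde A)\|\le\rho\quad(\tau>0),\qquad
\left|\log\frac{\sigma_k(\widetilde A)}{\sigma_k(A)}\right|\le7m^{1/2}N^{3/2}\beta\eta\quad(k\le\operatorname{rank}A).
\]
In particular, \eqref{up} holds.}

\head{Proof.} Choose $S$ of maximal volume for \eqref{fam}. Let $Z$ and $\widetilde Z$ be the matrices \eqref{Z} for this $S$ and for the original and perturbed data. Each entry has $N$ factors in its numerator and $N$ in its denominator, and each factor changes by a relative amount at most $\eta$. Since $|Z_{ps}|\le1$ and $N\eta\le1/12$,
\[
|\widetilde Z_{ps}-Z_{ps}|\le\Big(\frac{1+\eta}{1-\eta}\Big)^N-1\le3N\eta.
\]
Only the $m$ rows outside $S$ can change, so $\|T\widetilde Z-TZ\|\le\rho$. The first inequality follows from \eqref{key}, \eqref{TZ} and Lemma 2.2.

Now take $\tau=\sigma_k(A)$ and put $a=\sigma_k(\widetilde A)/\sigma_k(A)$. By \eqref{lam} and Weyl's inequality, $|(1+a^2)^{-1}-\frac12|\le\rho$. Thus $a>0$ and $|\tanh\log a|\le2\rho\le\frac12$, which gives $|\log a|\le2.2\rho$. Inequality \eqref{up} follows from Proposition 3.1. $\Box$

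\medskip
We turn to the lower bound. The first step relates the singular values for $n$ nodes to the norm of the polynomial vanishing at those nodes.

\head{Lemma 3.3.} {\it There is a constant $C_\U>0$ such that, for all $x\in\C^n$,}
\[
\prod_{k=1}^n\sigma_k(A(x))=C_\U\prod_{i<j}|x_j-x_i|\;\Big\|\prod_{i=1}^n(t-x_i)\Big\|.
\]

\head{Proof.} Append the row $u(t)$ to $A(x)$. By a change to the power basis, the determinant of the resulting matrix is a nonzero constant times $\prod_{i<j}(x_j-x_i)\prod_i(t-x_i)$. Expansion along the last row shows that the coefficients of this polynomial in the basis $\U$ are the signed maximal minors of $A(x)$. By the Cauchy--Binet formula, the sum of their squared moduli is $\det(A(x)A(x)^*)$. $\Box$

\medskip
The second step produces a polynomial whose zeros are far from each other and from the anchors, compared with their sensitivity to its coefficients. Let $\ell(f)$ be the coefficient of $t^n$ in $f$, and let $u_\infty=(\ell(u_0),\dots,\ell(u_n))\ne0$.

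\head{Lemma 3.4.} {\it Let $Y\subset\C$ be finite, $\mu=2n-1+|Y|$ and $\delta=1/(4\mu)$. There is $g\in\Pi_n$ with $\|g\|=1$ and with $n$ simple zeros $z_1,\dots,z_n$ such that
\[
|\ell(g)|\ge\delta\|u_\infty\|,\qquad d_i\,|g'(z_i)|\ge\frac\delta4\,\|u(z_i)\|\quad(i=1,\dots,n),
\]
where $d_i$ is the distance from $z_i$ to $Y\cup\{z_j:j\ne i\}$.}

\head{Proof.} Let $\operatorname{disc}$ be the discriminant of degree $n$ polynomials. The function
\[
\Phi(f)=\ell(f)\operatorname{disc}(f)\prod_{y\in Y}f(y)
\]
is a nonzero homogeneous polynomial of degree $\mu$ in the coefficients of $f$. Let $g$ maximize $|\Phi|$ on the sphere $\|f\|=1$. If $\|h\|=1$, the function $\phi(\zeta)=\Phi(g-\zeta h)/\Phi(g)$ satisfies $\phi(0)=1$ and $|\phi(\zeta)|\le(1+1/\mu)^\mu<3$ for $|\zeta|\le1/\mu$. By the Schwarz lemma, $|\phi(\zeta)-1|\le4\mu|\zeta|$ there, so $\phi(\zeta)\ne0$ for $|\zeta|<\delta$. Consequently every polynomial at distance less than $\delta$ from $g$ has degree $n$, has simple zeros, and does not vanish on $Y$. The distance from $g$ to the hyperplane $\ell=0$ is $|\ell(g)|/\|u_\infty\|$, which proves the first inequality.

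Fix $i$ and take $h(t)=u(t)u(z_i)^*/\|u(z_i)\|$, so that $\|h\|=1$ and $h(z_i)=\|u(z_i)\|$. On the disc $|\zeta|<\delta$ the zeros of $g-\zeta h$ form $n$ holomorphic branches, no two of which ever meet. Let $\psi$ be the branch with $\psi(0)=z_i$. Differentiating $g(\psi)=\zeta h(\psi)$ gives
\[
\psi'(0)=\|u(z_i)\|/g'(z_i)\ne0.
\]
A common zero of $g$ and $h$ defines a constant branch. As $\psi$ is not constant, it never takes such a value. Therefore $h(\psi(\zeta))\ne0$ and
\[
\zeta=g(\psi(\zeta))/h(\psi(\zeta))\qquad(|\zeta|<\delta).
\]
This identity shows that $\psi$ is injective and omits the zeros $z_j$, $j\ne i$. It also omits $Y$. By the Koebe one-quarter theorem \cite{DU}, the image of an injective holomorphic function $\psi$ on $|\zeta|<\delta$ contains the open disc with centre $\psi(0)$ and radius $\delta|\psi'(0)|/4$. Hence $d_i\ge\delta|\psi'(0)|/4$. $\Box$

\head{Theorem 3.5.} {\it Let $Y\subset\C$ be finite, $\mu=2n-1+|Y|$ and $m\ge n$. If $\Lambda>36n\mu$, then for every $0<\eta<1$ there are $x\in\C^m$, an $\tilde x$ that is $\eta$-close to $x$, and an index $k\le\operatorname{rank}A(x)$ such that
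\begin{equation}\label{bad}
\frac{\sigma_k(A(\tilde x))}{\sigma_k(A(x))}\ge(1-\eta)\Big(1+\frac{\eta\Lambda}{72n\mu}\Big)^{1/n}.
\end{equation}
In particular, \eqref{low} holds for every basis.}

\head{Proof.} Take $g$ from Lemma 3.4, and put $g_i(t)=g(t)/(t-z_i)$ and $\gamma=\max_id_i\|g_i\|$. Every $f\in\Pi_n$ can be written as
\[
f=\frac{\ell(f)}{\ell(g)}\,g+\sum_{i=1}^n\frac{f(z_i)}{g'(z_i)}\,g_i,
\]
since both sides have the same coefficient of $t^n$ and the same values at the $z_i$. We have $|f(t)|\le|f|_\C\|u(t)\|$ for all $t$, and letting $t\to\infty$ gives $|\ell(f)|\le|f|_\C\|u_\infty\|$. Lemma 3.4 now yields $\|f\|\le\delta^{-1}(1+4n\gamma)|f|_\C$, that is,
\[
\Lambda\le4\mu(1+4n\gamma).
\]
The hypothesis on $\Lambda$ forces $\gamma>2$, and therefore $\Lambda\le18n\mu\gamma$.

Suppose first that $m=n$. Fix $i$ with $d_i\|g_i\|=\gamma$, and put $s_0=1/\|g_i\|<d_i/2$. Choose $\xi$ with $|\xi|=1$ so that the inner product of the coefficient vectors of $g$ and $\xi g_i$ has real part zero. For real $s$, let $x(s)$ be obtained from $(z_1,\dots,z_n)$ by replacing $z_i$ with $z_i-s\xi$. Then
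\[
\ell(g)\prod_j(t-x_j(s))=g+s\xi g_i,\qquad\|g+s\xi g_i\|^2=1+(s/s_0)^2.
\]
Take $x=x(s_0)$ and $\tilde x=x(s_0+\eta d_i/2)$. The node $x_i$ is at distance at least $d_i/2$ from the other nodes and from $Y$. Thus the nodes are distinct and $\tilde x$ is $\eta$-close to $x$. Since $d_i/s_0=\gamma$, Lemma 3.3 gives
\[
\prod_{k=1}^n\frac{\sigma_k(A(\tilde x))}{\sigma_k(A(x))}
\ge(1-\eta)^{n-1}\Big(\frac{1+(1+\eta\gamma/2)^2}{2}\Big)^{1/2}
\ge(1-\eta)^{n}\Big(1+\frac{\eta\gamma}4\Big).
\]
The largest factor on the left satisfies \eqref{bad}.

If $m>n$, append to both $x$ and $\tilde x$ a further $m-n$ copies of a node that was not moved. The nonzero singular values are then those obtained by multiplying the corresponding row by $\sqrt{m-n+1}$. Their product is multiplied by this same number for $x$ and for $\tilde x$, so the argument is unchanged.

Letting $\eta\to0$ in \eqref{bad} proves \eqref{low} when $\Lambda>36n\mu$. Otherwise the right-hand side of \eqref{low} is negative. $\Box$

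\medskip
Proposition 3.1 and Theorems 3.2 and 3.5 give the following characterization.

\head{Corollary 3.6.} {\it For a sequence of bases $\U_n$ of $\Pi_n$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are sets $Y_n$ such that $|Y_n|$ and $K_{n+1}(\U_n,Y_n)$ are bounded by a polynomial in $n$.
\item[(b)] $\Lambda(\U_n,\C)$ is bounded by a polynomial in $n$.
\item[(c)] There are square weighted collocation matrices of $\U_n$, with complex nodes, whose condition numbers are bounded by a polynomial in $n$.
\end{enumerate}}

These conditions hold for bases orthonormal with respect to any positive measure $\nu$ on $\C$, since then $\|f\|^2=\int|f|^2d\nu\le|f|_\C^2\int\|u\|^2d\nu=N|f|_\C^2$. This includes the bases of \cite{D99,DK}.

Theorem 3.5 limits every method that knows the nodes only through their differences, to relative accuracy $\eta$, because such a method cannot distinguish $x$ from $\tilde x$. It does not apply to methods that use extra precision or other exact quantities, such as the sums $x_i+x_j$. Also, the nodes it produces are in general complex. If the nodes are confined to an interval, total positivity may give accuracy even when $\Lambda$ is large.

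\section{The algorithm}

We now compute $P_\tau(A)$ by means of \eqref{key}. The following constants are stored once for each basis: the nodes $y$ and weights $v$ of an anchor matrix $B$, the number $\beta$ (an upper estimate within a polynomial factor suffices), and a matrix $G$ with
\begin{equation}\label{G}
\|GB-I\|\lesssim\beta\eps.
\end{equation}
The rounded value of $B^{-1}$ satisfies \eqref{G}. If the entries of $B$ are known with relative error $O(N\eps)$, one may instead solve $GB=I$ row by row with a backward stable method. Each row then has norm at most $2\beta$ and residual $\lesssim\beta\eps$, provided $\beta\eps$ is small as in Theorem 4.1 below.

\medskip
\noindent INPUT: The nodes $x\in\C^m$, the nonzero weights $w$, and $\tau>0$.

\noindent OUTPUT: An $(m+N)\times N$ matrix $\widehat Q$ such that $\widehat Q\widehat Q^*$ approximates $P_\tau(A(x,w))$.

\begin{itemize}
\item[-] {\it Step 1:} Apply Lemma 2.1 to the family \eqref{fam}, obtaining $S$ and the computed matrix $\widehat Z$.
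\item[-] {\it Step 2:} Multiply the block formed by the last $N$ rows of $\widehat Z$ on the left by $G$, and call the resulting matrix $\widehat W$.
\item[-] {\it Step 3:} Compute the factor $\widehat Q$ of the thin Householder QR factorization of $\widehat W$.
\end{itemize}

\head{Theorem 4.1.} {\it There is a universal polynomial $q$ such that, if $q(m,N)\beta\eps\le1$, then for all $x$, $w$ and $\tau$
\[
\|\widehat Q\widehat Q^*-P_\tau(A(x,w))\|\lesssim\beta\eps.
\]
The algorithm takes $O((m+N)N^2\log N)$ operations.}

\head{Proof.} Let $Z=Z^S$ and $W=TZ$. By Lemma 2.1, $\|Z\|\lesssim1$ and $\|\widehat Z-Z\|\lesssim\eps$. With $F=\diag(0,GB-I)$ we have
\[
\diag(I_m,G)=(I+F)T,\qquad\|F\|\lesssim\beta\eps,\qquad\|G\|\le2\beta.
\]
The usual error bound for a matrix product gives $\widehat W=(I+F)W+E_1$ with $\|E_1\|\lesssim\beta\eps$. In particular $\|\widehat W\|\lesssim\beta$.

By the backward stability of Householder QR \cite[Section 19.3]{HIG}, there is a matrix $Q$ with orthonormal columns whose span contains the columns of $\widehat W+E_2$, where $\|E_2\|\lesssim\eps\|\widehat W\|\lesssim\beta\eps$ and $\|\widehat Q-Q\|\lesssim\eps$. For $q$ large enough, $\|F\|+\|E_1+E_2\|<1$. By \eqref{key}, \eqref{TZ} and Lemma 2.2, the matrix $\widehat W+E_2$ has rank $N$ and
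\[
\|QQ^*-P_\tau(A(x,w))\|\le\|F\|+\|E_1+E_2\|\lesssim\beta\eps.
\]
This proves the bound. Steps 2 and 3 cost $O((m+N)N^2)$ operations, so Step 1 dominates. $\Box$

\section{Accurate computations with collocation matrices}

Let $A=A(x,w)$, and let $\widehat Q_1$ and $\widehat Q_2$ denote the first $m$ and the last $N$ rows of $\widehat Q$. We keep the stored constants of Section 4 and the assumption $q(m,N)\beta\eps\le1$, enlarging $q$ if necessary. As is customary, a backward stable singular value decomposition of $\widehat Q_1$ or $\widehat Q_2$ is counted as $O((m+N)N^2)$ operations.

\subsection{Singular value computation}

To compute $\sigma_k$ we need a value of $\tau$ comparable to it. A very rough estimate is enough to start a bisection.

\head{Lemma 5.1.} {\it In $O((m+N)N^2)$ operations one can determine the rank $r$ of $A$ exactly and compute, with relative error $O(N\eps)$, numbers $\pi_1\ge\dots\ge\pi_r>0$ such that}
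\begin{equation}\label{br}
9^{-N}\beta^{-1}\pi_k\le\sigma_k(A)\le4m^{1/2}N^{3/2}\pi_k.
\end{equation}

\head{Proof.} Following \cite{D99}, we apply Gaussian elimination with complete pivoting to $C=AB^{-1}$. Suppose that the rows $J_1$ and the columns $J_2$ have been used as pivots. In the family \eqref{fam} with $\tau=1$, let $S$ consist of the nodes indexed by $J_1$ and the anchors not indexed by $J_2$. This set has positive volume because $C[J_1|J_2]$ is nonsingular. Multiplying \eqref{lag} by $B^{-1}$ shows that the rows $C_i$ of $C$ satisfy
\[
C_i-\sum_{s\in J_1}Z^S_{is}C_s=\sum_{j\notin J_2}Z^S_{i,m+j}\,e_j^T .
\]
The right-hand side vanishes in the columns $J_2$. Hence the current Schur complement has entries $Z^S_{i,m+j}$, $i\notin J_1$, $j\notin J_2$. These are computed from \eqref{Z} with relative error $O(N\eps)$ in $O((m+N)N)$ operations. Zeros are computed exactly, so the elimination stops after exactly $r$ steps.

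At each step we choose the entry of largest computed modulus as the pivot. Up to permutations, the exact factorization with these pivots is $C=LDU$, where $D$ is diagonal and $L$, $U$ are unit trapezoidal with entries of modulus at most $2$. Thus $\|L\|\le2\sqrt{mN}$ and $\|U\|\le2N$. By substitution, the inverses of their leading $r\times r$ blocks have absolute row and column sums at most $3^{r-1}$, so $\|L^+\|,\|U^+\|\le3^N$. Since $A=CB$, inequality \eqref{br} holds when $\pi_k$ is the $k$th largest modulus of a diagonal entry of $D$. $\Box$

\medskip
\noindent INPUT: The nodes $x$, the weights $w$, and an index $k\le r$.

\noindent OUTPUT: Approximations to $\sigma_k(A)$ and to its left and right singular vectors.

\begin{itemize}
\item[-] {\it Step 1:} Take as candidates for $\tau$ the powers of $2$ in the interval given by \eqref{br}, enlarged by a factor $4$ at each end.
\item[-] {\it Step 2:} Run the algorithm of Section 4 for a median candidate $\tau$. Let $\hat\lambda$ be the square of the $k$th smallest computed singular value of $\widehat Q_2$. If $\hat\lambda<1/8$, discard $\tau$ and all smaller candidates. If $\hat\lambda>7/8$, discard $\tau$ and all larger ones. Repeat until $1/8\le\hat\lambda\le7/8$.
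\item[-] {\it Step 3:} Return $\hat\sigma_k=\tau(1/\hat\lambda-1)^{1/2}$. As right singular vector of $A$, return the left singular vector of $\widehat Q_2$ associated with $\hat\lambda$. As left singular vector of $A$, return the left singular vector of $\widehat Q_1$ associated with its $k$th largest singular value.
\end{itemize}

Let $\operatorname{gap}_k$ be the minimum of $1$ and of the numbers $|\sigma_j-\sigma_k|/(\sigma_j+\sigma_k)$, $j\ne k$.

\head{Theorem 5.2.} {\it If $q(m,N)\beta\eps\le1$, then for arbitrary complex nodes and nonzero weights
\[
|\hat\sigma_k-\sigma_k|\lesssim\beta\eps\,\sigma_k .
\]
If $\operatorname{gap}_k>0$, the sines of the angles between the computed and exact singular vectors are $\lesssim\beta\eps/\operatorname{gap}_k$. The number of operations is}
\begin{equation}\label{cost}
O\big((m+N)N^2\log N\cdot\log(N+\log(m\beta))\big).
\end{equation}

\head{Proof.} By Theorem 4.1 and Weyl's inequality, $|\hat\lambda-\lambda_k(\tau)|\lesssim\beta\eps$, and we may assume that this error is at most $1/16$. There is a candidate $\tau_*$ with $2^{-1/2}\le\tau_*/\sigma_k\le2^{1/2}$, for which $1/3\le\lambda_k(\tau_*)\le2/3$. The function $\lambda_k$ is increasing. If $\hat\lambda<1/8$, then $\lambda_k(\tau)<1/3$ and so $\tau<\tau_*$; similarly, $\hat\lambda>7/8$ implies $\tau>\tau_*$. Thus $\tau_*$ is never discarded, and the search terminates. There are $O(N+\log(m\beta))$ candidates, which gives \eqref{cost}.

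At termination both $\hat\lambda$ and $\lambda_k(\tau)$ lie in $[1/16,15/16]$. On this interval the function $(1/\lambda-1)^{1/2}$ has bounded logarithmic derivative, which proves the bound for $\hat\sigma_k$.

At termination we also have $1/4\le\tau/\sigma_k\le4$. Therefore, for $j\neq k$,
\[
|\lambda_j(\tau)-\lambda_k(\tau)|=\frac{\tau^2|\sigma_j^2-\sigma_k^2|}{(\sigma_j^2+\tau^2)(\sigma_k^2+\tau^2)}\ge c_0\,\frac{|\sigma_j-\sigma_k|}{\sigma_j+\sigma_k}
\]
with an absolute constant $c_0>0$. By \eqref{P}, the right singular vectors of $A$ are eigenvectors of $P_{22}$. The left ones are eigenvectors of $P_{11}$, whose nonzero eigenvalues are $1-\lambda_j(\tau)$, $j\le r$. In each block the relevant eigenvalue is thus separated from the others by at least a constant multiple of $\operatorname{gap}_k$. Both blocks are approximated with error $\lesssim\beta\eps$, so the Davis--Kahan $\sin\theta$ theorem \cite{SS} gives the bound for the vectors. $\Box$

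\medskip
With the anchor matrix of Proposition 3.1, the relative error in each singular value is $\lesssim\Lambda\eps$. By Theorem 3.5 this is optimal in the worst case, up to polynomial factors, among methods based on rounded differences with polynomially many anchors.

Computing all the singular values in this way multiplies \eqref{cost} by $r$. There is a cheaper alternative: the proof of Lemma 5.1 gives $A=LD(UB)$ up to permutations, and this factorization can be passed to the algorithms of \cite{DGE}. The total cost is then $O((m+N)N^2)$, but the error bound involves $\kappa_2(L)$ and $\kappa_2(U)$, which must be checked a posteriori.

\subsection{Linear systems and least squares problems}

\head{Theorem 5.3.} {\it Suppose that $A$ has rank $N$ and $q(m,N)\beta\eps\le1$. For every $b\in\C^m$ one can compute, at the cost \eqref{cost}, a vector $\hat c$ with}
\[
\|\hat c-A^+b\|\lesssim\beta\eps\,\|A^+\|\,\|b\|.
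\]

\head{Proof.} Use the value of $\tau$ accepted in Section 5.1 for $k=N$. Then the eigenvalues of $I-P_{22}$ lie in $[1/16,1]$, and $\tau^{-1}\le4\|A^+\|$. From \eqref{P},
\[
A^+b=\tau^{-1}(I-P_{22})^{-1}P_{21}b.
\]
Replace $P_{22}$ by $\widehat Q_2\widehat Q_2^*$ and $P_{21}b$ by $\widehat Q_2(\widehat Q_1^*b)$, and solve the resulting system by a backward stable method. By Theorem 4.1, the matrix is perturbed by $\lesssim\beta\eps$ and the right-hand side by $\lesssim\beta\eps\|b\|$. Since $\|(I-P_{22})^{-1}\|\le16$, the final error is $\lesssim\beta\eps\|b\|/\tau$. $\Box$

\medskip
As in \cite{CCDM,DM}, the relative error of the solution is governed by $\|A^+\|\|b\|/\|A^+b\|$ rather than by $\kappa_2(A)$.

\section{Examples}

We now estimate $\Lambda$ for several bases used in geometric design. All the estimates are proved analytically; no numerical experiments are reported. Let $h=\lfloor n/2\rfloor$, $h'=\lfloor(n-1)/2\rfloor$ and $M=6N+1$. Let $\Omega$ be the set of $M$th roots of unity, and note that $-1\notin\Omega$.

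\head{Example 6.1.} The \emph{Said--Ball basis} \cite{HU,SAID} is given by
\[
u_k(t)=\binom{h+k}{k}t^k(1-t)^{h+1},\qquad u_{n-k}(t)=u_k(1-t)\qquad(0\le k\le h'),
\]
together with $u_h(t)=\binom nh t^h(1-t)^h$ when $n$ is even. Put $r_k=k/(h+k)$ and
\[
\Gamma=\{r_k\zeta,\ 1-r_k\zeta:\ 0\le k\le h',\ \zeta\in\Omega\}\cup\{\zeta/(1+\zeta):\ \zeta\in\Omega\}.
\]
{\it Then $\Lambda(\U,\Gamma)\le2N$.}

\head{Proof.} We recover each coefficient $c_k$ of $f=uc$ by averaging $f/u_k$ over points where $u_k$ is dominant. We have $0=r_0<\dots<r_{h'}\le1/2$. For $0<t\le1/2$,
\begin{equation}\label{rat}
\frac{u_j(t)}{u_{j-1}(t)}=\frac t{r_j}\quad(1\le j\le h'),\qquad
\frac{u_{n-j}(t)}{u_j(t)}=\Big(\frac t{1-t}\Big)^{h+1-j}\le1\quad(0\le j\le h'),
\end{equation}
and, if $n$ is even, $u_h(t)/u_{h-1}(t)=2t/(1-t)\le2$.

Fix $1\le k\le h'$ and put $\phi_j=u_j/u_k$. By \eqref{rat}, $\phi_j(r_k)\le1$ for all $j$, except that for the middle index of an even degree we only have $\phi_h(r_k)\le2$. For $j\le h'$ the function $\phi_j$ is a positive multiple of $t^{j-k}$. For $j>h'$ it is a positive multiple of $t^a(1-t)^{-b}$ with $1\le a,b\le N$. So the Laurent series of $\phi_j$ in $0<|t|<1$ has nonnegative coefficients, exponents greater than $-M$, and constant term $\delta_{jk}$. In particular $|\phi_j(t)|\le\phi_j(|t|)$, whence
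\[
\|u(t)\|\le\sqrt{N+3}\,|u_k(t)|\le\sqrt{2N}\,|u_k(t)|\qquad(|t|=r_k).
\]
The mean of $\phi_j$ over $r_k\Omega$ is $\delta_{jk}+e_{kj}$, where $e_{kj}$ is the sum of the terms of the series at $t=r_k$ whose exponents are positive multiples of $M$. Thus $e_{kj}=0$ for $j\le h'$. For $j>h'$, since $1-r_k\le2(1-3r_k/2)$,
\[
0\le e_{kj}\le(2/3)^M\phi_j(3r_k/2)\le(2/3)^M3^N\phi_j(r_k)\le2\,(0.27)^N\le\frac1{4N}.
\]
Averaging $f/u_k$ over $r_k\Omega$ therefore gives
\begin{equation}\label{coef}
\Big|c_k+\sum_je_{kj}c_j\Big|\le\sqrt{2N}\,|f|_\Gamma,\qquad|e_{kj}|\le\frac1{4N}.
\end{equation}
For $k=0$ this holds with $e_{0j}=0$, because $u(0)=(1,0,\dots,0)$. The symmetry $t\mapsto1-t$ gives \eqref{coef} for the indices $n-h',\dots,n$.

There remains the middle index for even $n$. If $t=\zeta/(1+\zeta)$ and $j<h$, then
\[
\frac{u_j(t)}{u_h(t)}=\binom{h+j}{j}\binom{2h}{h}^{-1}\zeta^{j-h}(1+\zeta)^{h-j-1}.
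\]
This involves only the powers $\zeta^{-h},\dots,\zeta^{-1}$, so its mean over $\Omega$ is zero. Its modulus is largest at $\zeta=1$, that is at $t=1/2$, where it is at most $1/2$ by \eqref{rat} and $u_h(1/2)=2u_{h-1}(1/2)$. The indices $j>h$ are treated by replacing $\zeta$ with $1/\zeta$. Hence \eqref{coef} holds for $k=h$ with $e_{hj}=0$.

The matrix $(e_{kj})$ has norm at most $1/4$. Thus \eqref{coef} gives $\frac34\|c\|\le\sqrt2\,N|f|_\Gamma$, and so $\|c\|\le2N|f|_\Gamma$. $\Box$

\head{Example 6.2.} Let $a_0,\dots,a_n$ be positive with $a_k^2\ge a_{k-1}a_{k+1}$. {\it Then $\Lambda\le N$ for the basis $\{a_kt^k\}$ and for the basis $\{a_kt^k(1-t)^{n-k}\}$.} The second case includes the \emph{Bernstein basis}.

\head{Proof.} Put $\rho_k=a_{k-1}/a_k$ for $k\ge1$, and $\rho_0=\rho_1$. These numbers are nondecreasing, so $a_j\rho_k^j\le a_k\rho_k^k$ for all $j$. For the first basis, $c_k$ is the mean of $f(t)/(a_kt^k)$ over $\rho_k\Omega$. Hence $|c_k|\le\sqrt N|f|_\Gamma$, where $\Gamma=\bigcup_k\rho_k\Omega$, and so $\Lambda(\U,\Gamma)\le N$. The substitution $t=\zeta/(1+\zeta)$ turns the second basis into the first, up to a common factor that cancels in $|f(t)|/\|u(t)\|$. The same bound thus holds for the image of $\Gamma$ under this map. $\Box$

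\head{Example 6.3.} Let $\theta=2t(1-t)$. The \emph{Wang--Ball basis} \cite{DP06,HU} is given by $u_k=(1-t)^2\theta^k$ and $u_{n-k}=t^2\theta^k$ for $0\le k<h$. It is completed by $u_h=\theta^h$ if $n$ is even, and by $u_h=(1-t)\theta^h$, $u_{h+1}=t\theta^h$ if $n$ is odd. For $n\ge4$ it is not totally positive on $[0,1]$, since $u_1/u_0=\theta$ is not monotone. {\it Nevertheless, $\Lambda(\U,\Gamma)\le3N^{3/2}$ for $\Gamma=\{t:\theta^N=1\}$.}

\head{Proof.} Since $(1-2t)^2=1-2\theta$, on $\Gamma$ we have $1\le|1-2t|\le\sqrt3$. It follows that $|t|^2$ and $|1-t|^2$ are less than $2$, and $\|u(t)\|\le2\sqrt N$. For $f=uc$ and $0\le k\le h$, put $c_k^\pm=(c_k\pm c_{n-k})/2$. From $2(1-t)^2=(1-\theta)+(1-2t)$ and $2t^2=(1-\theta)-(1-2t)$ we obtain $f=f_+(\theta)+(1-2t)f_-(\theta)$, where
\[
f_+(\theta)=(1-\theta)\sum_{k<h}c_k^+\theta^k+c_h^+\theta^h,\qquad f_-(\theta)=\sum_{k\le h}c_k^-\theta^k.
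\]
Adding and subtracting $f(t)$ and $f(1-t)$ shows that $|f_\pm|\le2\sqrt N|f|_\Gamma$ at the $N$th roots of unity. By the discrete Parseval identity, the same bound holds for the Euclidean norms of the coefficient vectors of $f_\pm$ in powers of $\theta$. The $c_k^+$ are the partial sums of the coefficients of $f_+$. Therefore
\[
\|c\|^2\le2(\|c^+\|^2+\|c^-\|^2)\le8N\big((h+1)^2+1\big)|f|_\Gamma^2\le8N^3|f|_\Gamma^2.\qquad\Box
\]

These explicit grids allow the stored constants to be computed in working precision.

\head{Corollary 6.4.} {\it Consider the Said--Ball, Bernstein or Wang--Ball basis of degree $n\ge2$. There is a polynomial $q$ such that the following holds whenever $q(n)\eps\le1$. After a precomputation of $O(n^4\log n)$ operations, done once for each degree, any singular value of any square weighted collocation matrix with complex nodes can be computed in $O(n^3\log^2n)$ operations with relative error at most $q(n)\eps$. Zero singular values are found exactly.}

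\head{Proof.} In each case the grid $\Gamma$ has $O(n^2)$ points. At every grid point other than $0$ and $1$, both $|t|$ and $|1-t|$ lie between $1/N$ and $O(N)$. Every basis function is a constant times $t^a(1-t)^b$. Replacing the grid points by computed machine numbers, with $0$ and $1$ kept exact, therefore changes the vectors $u(t)/\|u(t)\|$ by $\lesssim\eps$. It changes $1/\Lambda(\U,\Gamma)$ by $\lesssim\eps$ as well, so $\Lambda(\U,\Gamma)$ at most doubles if $q$ is large enough.

Apply Lemma 2.1 to this grid, with weights that are machine numbers between $\frac12$ and $1$ times $1/(\sqrt N\|u(t)\|)$. This costs $O(n^4\log n)$ operations. As in \eqref{fek}, the selected points give an anchor matrix with $\beta\le6N\Lambda(\U,\Gamma)$. Thus $\beta=O(n^2)$ for the first two bases and $\beta=O(n^{5/2})$ for the third. The entries of $B$ are computed with relative error $O(N\eps)$, and $G$ is obtained as in Section 4. The number $2\|G\|_F$ serves as an upper estimate of $\beta$. The result follows from Lemma 5.1 and Theorem 5.2. $\Box$

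\head{Example 6.5.} For $n=2h\ge4$, the \emph{Delgado--Pe\~na basis} \cite{DP03} is given by
\[
u_0=(1-t)^n,\qquad u_k=t(1-t)^{n-k}\quad(1\le k<h),\qquad u_h=1-t^{h+1}-(1-t)^{h+1},
\]
and $u_{n-k}(t)=u_k(1-t)$. Like the Said--Ball basis, it is normalized and totally positive on $[0,1]$. {\it However, $\Lambda\ge2^{h-2}/\sqrt{h-1}$.}

\head{Proof.} The polynomial
\[
f=t^{h+1}(1-t)^{h-1}=\sum_{j=0}^{h-2}(-1)^j\binom{h-2}{j}u_{h+1+j}
\]
has $\|f\|\ge2^{h-2}/\sqrt{h-1}$ by the Cauchy--Schwarz inequality. On the other hand, $|f(t)|\le\max(|t|,|1-t|)^n\le\|u(t)\|$ for all $t\in\C$. $\Box$

\medskip
For this basis, fix a relative accuracy $\eta$ and allow any set of $2^{o(n)}$ anchors. By \eqref{bad}, there are complex nodes whose differences, known to accuracy $\eta$, leave some singular value uncertain by a factor of at least $(1-\eta)\sqrt2-o(1)$ as $n\to\infty$. Examples 6.3 and 6.5 together show that total positivity on $[0,1]$ is neither necessary nor sufficient for the conditions of Corollary 3.6.

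\end{document}
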